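# The strongest root bounds obtainable from sums of products of convex functions

Claude

*Autonomous unpublished manuscript*

The Reformulation-Perspectification Technique (RPT) relaxes an objective that is given as a sum of products of convex functions. A smooth function has infinitely many such representations in its original variables, and we ask how strong the root bound becomes when the best one is chosen. We consider $C^2$ objectives $f$ over polytopes in the unit ball of $\mathbb R^n$, scaled so that $f+\|x\|^2$ is convex. For sums of linear times convex functions, the worst-case gap of the best representation is $(1+o(1))\sqrt{n\ln n}$. For sums of convex times convex functions, it lies between $1/6$ and $13$ in every dimension $n\ge2$. For the analogous certificates with $k\ge2$ nonnegative convex factors, the worst gap over all dimensions is $\Theta(1/k)$, and the gap in dimension $n$ is zero exactly when $k\ge n+1$. In fact, every positive $C^2$ function on a convex body is a single product of $n+1$ positive convex functions. The results describe what a representation can achieve; they do not give an algorithm for finding the best one.

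*Key words:* perspective function, products of convex functions, Reformulation-Linearization Technique, positivity certificate, relaxation gap.

## 1. Introduction

We study how much a convex relaxation can gain from rewriting the objective as a different sum of products of convex functions.

Bertsimas et al. (preprint) introduced RPT as an extension of the Reformulation-Linearization Technique (RLT) of Sherali and Adams (1999). It accepts sums of linear times convex (SLC) functions and, through epigraphical variables, sums of convex times convex (SCC) functions. Each product is replaced by a perspective function, and the remaining gap is closed by branching. The representation is part of the input. This raises the question of whether a sufficiently good representation could do the work of the branching.

The choice of representation has been studied within finite-dimensional families. Bomze and Locatelli (2004) and Ahmadi and Hall (2018) select difference of convex decompositions of polynomials. Billionnet et al. (2009) show that the best convex quadratic reformulation in a natural family attains a semidefinite (SDP) bound for binary problems. Closest to our work, Bertsimas et al. (2025) use an SDP to find the best SLC decomposition of a polynomial with polynomial factors of fixed degree. We allow arbitrary convex factors and any finite number of terms. We know of no earlier worst-case analysis in this generality.

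The question is also one about positivity certificates. Handelman (1988) showed that a positive polynomial on a polytope is a sum of products of nonnegative linear functions, where the number of factors depends on the polynomial. Kurdyka and Spodzieja (2015) make a positive polynomial convex by multiplying it with a power of $1+\|x\|^2$. We determine how many factors are needed when all factors are convex.

We make the following contributions.

1. We identify the best RPT bound of a $C^2$ objective with the bound given by a cone of nonnegative products. It can be approached without the optional linear matrix inequality (LMI).
2. For quadratic forms over polytopes symmetric about the origin, we show that SLC representations built from univariate convex functions cannot improve on the SDP bound.
3. We determine the worst-case gaps in Table 1. The lower bounds for two or more convex factors come from new inequalities between the integrals of a product of convex functions over a ball and over its boundary.

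**Table 1.** Worst-case gap of the best representation, over polytopes in the unit ball and $C^2$ objectives with $f+\|x\|^2$ convex. For $k\ge3$ the entries refer to the certificate bound (4).

| Factors in each product | Worst-case gap |
|---|---|
| linear × ridge-convex (quadratic objectives only) | between $n-1$ and $n$ |
| linear × convex | $(1+o(1))\sqrt{n\ln n}$ |
| convex × convex, $n\ge2$ | between $1/6$ and $13$ |
| $k\ge6$ convex factors | at most $4/(k-5)$; at least $1/(124k)$ if $n\ge123k$ |
| $k\ge2$ convex factors | zero if and only if $k\ge n+1$ |

Section 2 defines the relaxations, Section 3 characterizes the best bound, and Section 4 gives an example. Section 5 treats SLC representations. Sections 6 and 7 prove the upper and lower bounds for products of convex functions, and Section 8 concludes.

**Notation.** The closed Euclidean unit ball of $\mathbb R^n$ is $\mathcal B$, and $t_+=\max\{t,0\}$. Linear functions may have a constant term. Integrals over balls and spheres use the volume of their own dimension, also written $|\cdot|$. A $C^2$ function on a compact set is one that is $C^2$ on a neighborhood of it. A bar denotes closure in the uniform norm. We use freely that an average of a bounded continuous family of elements of a convex cone lies in the closure of the cone.

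## 2. Problem formulation

We consider the problem
$$f^*=\min_{x\in\mathcal X}f(x).\tag{1}$$

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior. The objective and all factors are finite and continuous on $\mathcal X$.*

Convexity and nonnegativity refer to $\mathcal X$. An *SCC representation* is an identity
$$f=c_0+\sum_{i\in\mathcal I}r_ic_i\quad\text{on }\mathcal X,\tag{2}$$
with $\mathcal I$ finite and all functions convex. As in Assumption 2 of Bertsimas et al. (preprint), each product must be of one of three types:

- both factors are linear;
- $r_i$ is linear and nonnegative;
- both factors are nonnegative.

We omit zero products. The representation is *SLC* if every $r_i$ is linear.

A function is *ridge-convex* if it is a uniform limit of finite sums $\sum_j\phi_j(u_j^\top x)$ with convex $\phi_j:\mathbb R\to\mathbb R$. Examples are convex quadratics, Euclidean norms, and exponentials, negative logarithms and convex powers of linear functions. A *ridge representation* is an SLC representation in which $c_0$ and all $c_i$ are ridge-convex.

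We next state the relaxation. Let $\mathcal N$ index the nonlinear $r_i$, and put
$$\mathcal T=\{z=(x,\tau):x\in\mathcal X,\ \tau_0\ge c_0(x),\ \tau_i\ge r_i(x)\text{ for }i\in\mathcal N\}.$$
Let $\widehat{\mathcal T}$ be the closed cone generated by $\{1\}\times\mathcal T$. Let $\mathcal L$ consist of all linear functions of $x$ that are nonnegative on $\mathcal X$, together with $\tau_i$ for $i\in\mathcal N$. Put $\ell_i=\tau_i$ for $i\in\mathcal N$, and $\ell_i=r_i$ otherwise.

A symmetric matrix $Z$, with $x$-block $X$, replaces $zz^\top$. For $\ell(z)=q+d^\top z$, write $[\ell z]=qz+Zd$, and let $[\ell x]$ be its $x$-part. The RPT relaxation is
$$\begin{aligned}\inf_{z,Z}\quad&\tau_0+\sum_{i\in\mathcal I}\ell_i(z)\,c_i\!\left(\frac{[\ell_ix]}{\ell_i(z)}\right)\\ \text{s.t.}\quad&(\ell(z),[\ell z])\in\widehat{\mathcal T},\qquad \ell\in\mathcal L,\\&Z\succeq zz^\top.\end{aligned}\tag{3}$$
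A product of two linear factors is simply linearized. For any other product, $\ell_i(z)=0$ forces $[\ell_ix]=0$, and the term is zero.

Thus (3) includes the LMI and the products of all constraints with every valid linear inequality in $x$. As in the original method, the epigraphical variables have no upper bounds.

Three families of convex cones correspond to these representations.

- $\mathcal P_k$, for $k\ge2$, consists of finite sums of products of $k$ nonnegative convex functions.
- $\mathcal S$ consists of finite sums of products $\ell c$, with $\ell\ge0$ linear and $c\ge0$ convex.
- $\mathcal R$ is defined like $\mathcal S$, with $c$ ridge-convex.

We have $\mathcal R\subseteq\mathcal S\subseteq\mathcal P_2\subseteq\mathcal P_3\subseteq\cdots$. For each such cone $\mathcal K$, define
$$\beta_{\mathcal K}(f)=\sup\{\gamma:f-\gamma\in\overline{\mathcal K}\}\le f^*.\tag{4}$$

**Definition 1 (Worst-case gap).** For $\mathcal K=\mathcal S$ or $\mathcal P_k$, let $G_{\mathcal K}(n)$ be the supremum of $f^*-\beta_{\mathcal K}(f)$ over all full-dimensional polytopes $\mathcal X\subseteq\mathcal B$ and all $C^2$ functions $f$ with $f+\|x\|^2$ convex.

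Every $C^2$ instance can be scaled to this form. If $\mathcal X$ lies in a ball of radius $R$ and $f+\mu\|x\|^2$ is convex, the gaps are multiplied by $\mu R^2$. Our upper bounds also hold for nonpolyhedral $\mathcal X$.

## 3. The best RPT bound

We first show that the closure in (4) is immaterial for smooth objectives.

**Lemma 1.** *Let $\mathcal K=\mathcal S$ or $\mathcal P_k$. If $F\in\overline{\mathcal K}$ is $C^2$, then $F+\varepsilon\in\mathcal K$ for every $\varepsilon>0$.*

*Proof.* Take a smooth probability density $\psi$ supported in the interior of $\mathcal X$. For $0<\delta<1$, put
$$S_\delta h(x)=\int h((1-\delta)x+\delta y)\psi(y)\,dy.$$
This operator produces smooth functions and is bounded from $C(\mathcal X)$ to $C^2(\mathcal X)$. It preserves linearity, convexity and nonnegativity. As $\delta\to0$, we have $S_\delta h\to h$ uniformly and $S_\delta F\to F$ in $C^2$.

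Fix a small $\delta$. Choose $H\in\mathcal K$ so close to $F$ that $S_\delta H$ is close to $S_\delta F$ in $C^2$. By smoothing each factor, we may assume that $H$ is smooth. The Riemann sums of the integral $S_\delta H$ belong to $\mathcal K$ and converge in $C^2$.

Hence, for every $\eta>0$, we can write $F=H'+e$ with $H'\in\mathcal K$, $|e|\le\eta$ and $\nabla^2e\succeq-2\eta I$. If $\mathcal X\subseteq[-M,M]^n$, then
$$e+\eta(1+nM^2)=(e+\eta+\eta\|x\|^2)+\eta\sum_j(M-x_j)(M+x_j)\in\mathcal S.$$
Take $\eta=\varepsilon/(1+nM^2)$. □

The next proof adapts the duality between certificates and moment functionals used in polynomial optimization (Lasserre, 2001).

**Theorem 1.** *For every ridge, SLC or SCC representation, the value of (3) is at most $\beta_{\mathcal R}(f)$, $\beta_{\mathcal S}(f)$ or $\beta_{\mathcal P_2}(f)$, respectively. If $f$ is $C^2$, the supremum of this value is $\beta_{\mathcal S}(f)$ over SLC representations and $\beta_{\mathcal P_2}(f)$ over SCC representations, with or without the LMI.*

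*Proof.* Fix a representation, let $\mathcal K$ be the corresponding cone, and let $\gamma>\beta_{\mathcal K}(f)$. By separation, there is a continuous linear functional $L$ on $C(\mathcal X)$ that is nonnegative on $\mathcal K$ and has $L(f-\gamma)<0$. Add a small multiple of integration over $\mathcal X$ and normalize. Then $L(1)=1$, $L(f)<\gamma$, and $L$ is positive on $\mathcal K\setminus\{0\}$.

Put $\zeta(x)=(x,c_0(x),(r_i(x))_{i\in\mathcal N})$, and set $z=L(\zeta)$ and $Z=L(\zeta\zeta^\top)$.

A linear function $\ell'$ that is nonnegative on $\mathcal T$ has nonnegative $\tau$-coefficients. Thus $\ell'\circ\zeta$ is nonnegative and convex, and it is ridge-convex in the ridge case. For $\ell\in\mathcal L$, it follows that
$$L\big((\ell\circ\zeta)(\ell'\circ\zeta)\big)\ge0.$$
These $\ell'$ form the dual cone of $\widehat{\mathcal T}$, so the conic constraints of (3) hold.

A product of two linear factors contributes exactly $L(r_ic_i)$. For any other product, $L(r_i)>0$ and $p_i=L(r_ix)/L(r_i)\in\mathcal X$. Every linear minorant $a$ of $c_i$ has $r_i(c_i-a)\in\mathcal K$, so $L(r_ic_i)\ge L(r_i)a(p_i)$. Taking the supremum over $a$ gives $L(r_ic_i)\ge L(r_i)c_i(p_i)$. The objective value is therefore at most $L(f)<\gamma$.

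Squares of linear functions belong to $\mathcal K$, so the $x$-block of $Z-zz^\top$ is positive definite. Add a large multiple of $I+\mathbf 1\mathbf 1^\top$ to the $\tau$-block of $Z$. This enforces the LMI and leaves the objective unchanged. It preserves the conic constraints, because increasing $\tau$ is a recession direction of $\mathcal T$. The first claim follows.

Conversely, let $f$ be $C^2$, let $\mathcal K=\mathcal S$ or $\mathcal P_2$, and let $\gamma<\beta_{\mathcal K}(f)$. Lemma 1 gives $f=\gamma+\sum_ir_ic_i$ with all factors nonnegative. Use this representation, with $c_0=\gamma$. The conic constraints make every perspective term nonnegative, so the value of (3) is at least $\gamma$, even without the LMI. □

**Remark 1.** The entries of the $\tau$-block in this proof can be made arbitrarily large. Hence the theorem is unaffected by multiplying the left-hand and right-hand sides of two epigraphical constraints, which only bounds those entries from below.

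Most of our estimates reduce to one instance. Let $\rho_{\mathcal K}(n)$ be the least $\gamma$ such that $\gamma-\|x\|^2\in\overline{\mathcal K}$ on $\mathcal B$.

**Lemma 2.** *Let $\mathcal K=\mathcal S$ or $\mathcal P_k$.*

*(a) The number $\rho_{\mathcal K}(n)$ is nondecreasing in $n$, and $\rho_{\mathcal K}(n)-1\le G_{\mathcal K}(n)\le\rho_{\mathcal K}(n)$.*

*(b) Suppose that $a-b\|x\|^2+R(\|x\|)\in\overline{\mathcal K}$ on $\mathcal B$, where $R\in C^2[0,1]$, $R(0)=R'(0)=0$ and $R''\le2\eta<2b$. Then $\rho_{\mathcal K}(n)\le a/(b-\eta)$.*

*Proof.* (a) Monotonicity follows by restriction to a subspace. The upper bound follows from
$$f-f^*+\rho=(f-f^*+\|x\|^2)+(\rho-\|x\|^2),$$
whose first term is nonnegative and convex.

For the lower bound, take $f=-\|x\|^2$ and a polytope with $r\mathcal B\subseteq\mathcal X\subseteq\mathcal B$. Then $f^*\ge-1$, and restriction to $r\mathcal B$ gives $\beta_{\mathcal K}(f)\le-r^2\rho_{\mathcal K}(n)$. Let $r\to1$.

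(b) The function $\eta r^2-R(r)$ is nonnegative, nondecreasing and convex on $[0,1]$. We may therefore add $\eta\|x\|^2-R(\|x\|)$ to the given element of $\overline{\mathcal K}$. □

## 4. A simple example

Consider $f(x)=(1-x^2)^2$ on $[-2,2]$, for which $f^*=0$. The SCC representation $f=(1-x)^2(1+x)^2$ gives the exact RPT bound $0$.

No SLC representation does so. Let $h=\ell c$, with $\ell\ge0$ linear and $c\ge0$ convex. Since $\ell(\pm1)\ge\ell(0)/2$,
$$h(1)+h(-1)\ge\tfrac12\ell(0)\big(c(1)+c(-1)\big)\ge h(0).$$
This inequality extends to $\overline{\mathcal S}$. Applied to $f-\gamma$, it gives $\gamma\le-1$. By Theorem 1, every SLC representation has an RPT bound of at most $-1$.

Thus the epigraphical variable that turns an SCC function into an SLC function adds strength that no SLC identity in the original variable can supply. In two dimensions, even this is insufficient. Example 1 below shows that every SCC representation of $(1-\|x\|^2)^2$ on $[-2,2]^2$ leaves a gap of at least $1/9$.

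## 5. Linear times convex representations

### 5.1. Ridge-convex factors

For the following class of problems, which contains Max-Cut, ridge-convex factors give exactly the standard SDP bound, studied by Nemirovski et al. (1999).

**Theorem 2.** *Let $f(x)=x^\top Qx$, and let $\mathcal X=\{x:|a_j^\top x|\le1,\ j\in\mathcal J\}$ be a polytope. The best RPT bound over all ridge representations is*
$$\min\{\operatorname{Tr}(QX):X\succeq0,\ a_j^\top Xa_j\le1,\ j\in\mathcal J\}.\tag{5}$$

*Proof.* The representation by monomials gives at least (5), because the product of $1-a_j^\top x\ge0$ and $1+a_j^\top x\ge0$ yields $a_j^\top Xa_j\le1$.

For the converse, it suffices to prove $\beta_{\mathcal R}(f)\le\operatorname{Tr}(QX)$ for every positive definite feasible $X$, since these are dense among the feasible matrices. After a linear change of variables, $X=I$ and $\mathcal B\subseteq\mathcal X$.

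Fix $0<t<1$ and a smooth even probability density $\psi$ supported in $(1-t)\mathcal B$. Define $w$ through its Fourier transform,
$$\widehat w(\xi)=\widehat\psi(\xi)\cos(t\|\xi\|).$$
This is the solution at time $t$ of the wave equation with initial position $\psi$ and zero initial velocity. Waves propagate with speed at most one (Evans, 2010, Section 2.4), so $w$ is smooth and supported in $\mathcal B$. The functional $L(h)=\int hw$ satisfies
$$L(1)=1,\qquad L(x)=0,\qquad L(xx^\top)=t^2I+\int yy^\top\psi(y)\,dy.$$

For a unit vector $u$, consider the probability density $w_u(x)=\frac12(\psi(x-tu)+\psi(x+tu))$ on $\mathcal B$. Its transform is $\widehat\psi(\xi)\cos(tu^\top\xi)$. The values and gradients of $\widehat w$ and $\widehat w_u$ agree on the line $\mathbb Ru$. For linear $\ell$, the functions $\ell w$ and $\ell w_u$ therefore have the same marginal in direction $u$. That is, for every continuous $\phi$,
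$$L\big(\ell(x)\phi(u^\top x)\big)=\int\ell(x)\phi(u^\top x)w_u(x)\,dx.\tag{6}$$

Let $\ell\ge0$ be nonzero, so that $L(\ell)=\ell(0)>0$, and put $p=L(\ell x)/L(\ell)$. By (6), $u^\top p$ is the mean of $u^\top x$ under the probability density $\ell w_u/L(\ell)$. Hence $p\in\mathcal B$, and Jensen's inequality gives $L(\ell\,\phi(u^\top x))\ge L(\ell)\phi(u^\top p)$ for convex $\phi$.

The point $p$ does not depend on $u$. Taking sums and limits gives $L(\ell c)\ge L(\ell)c(p)$ for every ridge-convex $c$. Thus $L$ is nonnegative on $\mathcal R$, and $\beta_{\mathcal R}(f)\le L(f)$. Finally, $L(f)\to\operatorname{Tr}Q$ as $t\to1$. □

The functional $L$ is a smoothed trace of the Weyl functional calculus (Anderson, 1969) for anticommuting matrices.

Take $f=-\|x\|^2$ and a symmetric polytope with $r\mathcal B\subseteq\mathcal X\subseteq\mathcal B$. Then $r^2I$ is feasible in (5), so ridge representations leave a gap of at least $r^2n-1$. Conversely, every quadratic objective in Definition 1 has the ridge representation
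$$f=(f+\|x\|^2-n)+\sum_j(1-x_j)(1+x_j),$$
whose gap is at most $n$. This proves the first row of Table 1.

### 5.2. Arbitrary convex factors

The last representation uses products $(1+s)(1-s)$. Truncating one factor and absorbing the error in a radial convex function reduces the gap to nearly its square root. No SLC representation does asymptotically better.

**Theorem 3.** *As $n\to\infty$, we have $G_{\mathcal S}(n)=(1+o(1))\sqrt{n\ln n}$.*

*Proof.* By Lemma 2, it suffices to estimate $\rho_{\mathcal S}(n)$. Let $u$ be uniform on $\partial\mathcal B$, and let $z=u_1$. Then $\mathbb Ez^2=1/n$ and $\mathbb Ez^4\le3/n^2$. The density of $z$ is
$$p(z)=C_n(1-z^2)_+^{(n-3)/2},\qquad C_n\sim\sqrt{n/(2\pi)}.$$
For fixed $\theta>0$, put $t=\sqrt{\theta\ln n/n}$. Both $p(t)$ and $p(t+2/\sqrt n)$ are $n^{(1-\theta)/2+o(1)}$.

*Step 1: Upper bound.* Let $\theta>1$. The function
$$\mathbb E\big[(1+u^\top x)(t-u^\top x)_+\big]=t-\frac{\|x\|^2}{n}+R(\|x\|),\qquad R(r)=\mathbb E[(1+rz)(rz-t)_+],$$
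belongs to $\overline{\mathcal S}$. We have $R=0$ on $[0,t]$. With $w=t/r$, differentiation gives
$$R''(r)=2\,\mathbb E[z^2\mathbf 1_{z>w}]+\frac{1+t}{t}\,w^3p(w).$$
The function $w^3p(w)$ is nonincreasing for $w\ge\sqrt{3/n}$. Hence, for large $n$ and $r\le1$,
$$nR''(r)\le\frac6{nt^2}+2nt^2p(t)=o(1).$$
Lemma 2(b) gives $\rho_{\mathcal S}(n)\le(1+o(1))nt$.

*Step 2: Lower bound.* Let $\theta<1$. Integrating over $[t+1/\sqrt n,\,t+2/\sqrt n]$ shows that, for large $n$,
$$\mathbb E(z-t)_+\ge\frac1n\,p(t+2/\sqrt n)\ge\frac1n.\tag{7}$$
We claim that every $F\in\overline{\mathcal S}$ on $\mathcal B$ satisfies
$$\mathbb EF(u)\ge\Big(1-\frac1{nt}\Big)F(0).\tag{8}$$

It suffices to consider $F=(1+d^\top x)c(x)$, with $\|d\|\le1$ and $c\ge0$ convex. Put $a=c(0)$, let $g$ be a subgradient of $c$ at zero, and put $b=\|g\|$. Then $c(x)\ge(a+g^\top x)_+$. If $b=0$, this already gives $\mathbb EF(u)\ge a$.

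Suppose $b>0$. The component of $d$ orthogonal to $g$ contributes nothing to $\mathbb E[(1+d^\top u)(a+g^\top u)_+]$. Moreover, $0\le z((a+bz)_+-a)\le bz^2$, so $0\le\mathbb E[z(a+bz)_+]\le b/n$. Therefore
$$\mathbb EF(u)\ge\mathbb E(a+bz)_+-\frac bn=a+b\Big(\mathbb E(z-a/b)_+-\frac1n\Big).$$
If $a/b\le t$, this is at least $a$ by (7). Otherwise $b<a/t$, and it is at least $a-a/(nt)$. This proves (8).

Substituting $F=\gamma-\|x\|^2$ in (8) gives $\gamma\ge nt$. Let $\theta\to1$ in both steps. □

## 6. Products of several convex functions

### 6.1. Two factors

With two convex factors we can truncate on both sides, and the dependence on the dimension disappears.

**Theorem 4.** *For every $n$, we have $G_{\mathcal P_2}(n)\le13$.*

*Proof.* Let $g$ be a standard Gaussian vector, and let $z$ be a standard Gaussian variable with density $\varphi$. Then
$$\mathbb E\big[(3-g^\top x)_+(3+g^\top x)_+\big]=9-\|x\|^2+R(\|x\|),\qquad R(r)=\mathbb E(r^2z^2-9)_+,$$
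belongs to $\overline{\mathcal P_2}$, and $R(0)=R'(0)=0$. For $w=3/r\ge3$,
$$R''(r)=2\,\mathbb E[z^2\mathbf 1_{|z|>w}]+4w^3\varphi(w)\le4(w^3+w+w^{-1})\varphi(w)<0.54.$$
Here we used $\mathbb P(z>w)\le\varphi(w)/w$, and the last expression is largest at $w=3$. Lemma 2 gives $G_{\mathcal P_2}(n)\le9/0.73<13$. □

### 6.2. A single product of $n+1$ factors

Multiplication by a rapidly growing function can create convexity, as in Kurdyka and Spodzieja (2015). We choose $n+1$ multipliers whose product is one.

**Theorem 5.** *Every positive $C^2$ function $h$ on $\mathcal X\subset\mathbb R^n$ is a product of $n+1$ positive convex functions. Consequently, $\beta_{\mathcal P_{n+1}}(f)=f^*$ for every $C^2$ objective.*

*Proof.* Let the unit vectors $u_0,\dots,u_n$ be the vertices of a regular simplex. Then $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=\frac{n+1}nI$. Choose $M>0$ with $\nabla^2\ln h\succeq-(n+1)MI$, and define
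$$g_i(x)=\frac{\ln h(x)}{n+1}+M\big(\|x\|^2-n(u_i^\top x)^2\big)+\lambda u_i^\top x.$$
Then $h=\prod_ie^{g_i}$. Moreover,
$$\nabla^2g_i\succeq MI-2Mn\,u_iu_i^\top,\qquad\|\nabla g_i-\lambda u_i\|\le K,$$
where $K$ does not depend on $\lambda$.

The function $e^{g_i}$ is convex if $v^\top\nabla^2g_i\,v+(v^\top\nabla g_i)^2\ge0$ for all unit vectors $v$. If $(u_i^\top v)^2\le1/(2n)$, the first term is nonnegative. Otherwise $|v^\top\nabla g_i|\ge\lambda/\sqrt{2n}-K$, so the second term exceeds $2Mn$ for large $\lambda$.

For the last claim, take $h=f-f^*+\varepsilon$. □

### 6.3. A bound independent of the dimension

Applying Theorem 5 to random projections gives small gaps with a number of factors that does not grow with $n$.

**Theorem 6.** *For every $k\ge6$ and every $n$, we have $G_{\mathcal P_k}(n)\le4/(k-5)$.*

*Proof.* Put $m=k-3$, $b=m/2>1$ and $\theta=2/(b+1)=4/(k-1)$. We first show that
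$$h+\theta\|x\|^2\in\overline{\mathcal P_k}\quad\text{whenever }h\ge0\text{ and }h+\|x\|^2\text{ is convex}.\tag{9}$$

Fix $\eta>0$. The functions $v=\eta+\|x\|^2$ and $c=h+v$ are convex, and $c\ge v$. Direct integration gives
$$b(b-1)\int_0^\infty(c-s)_+(v-s)_+s^{b-2}\,ds=v^b\Big(c-\frac{b-1}{b+1}v\Big)=v^b(h+\theta v).$$
Hence $v^b(h+\theta v)\in\overline{\mathcal P_2}$.

Let $\Gamma$ be an $m\times n$ matrix of independent standard Gaussian entries. Then
$$\mathbb E\exp\big(-\|\Gamma x\|^2/(2\eta)\big)=\eta^bv^{-b}.$$
By Theorem 5 in dimension $m$, each function under the expectation is a product of $m+1$ positive convex functions of $\Gamma x$. Thus $v^{-b}\in\overline{\mathcal P_{m+1}}$. Multiplication gives $h+\theta v\in\overline{\mathcal P_k}$, and letting $\eta\to0$ proves (9).

Apply (9) to $h=f-f^*$ and to $h=1-\|x\|^2$. Adding $\theta/(1-\theta)$ times the second function obtained to the first yields
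$$f-f^*+\frac\theta{1-\theta}\in\overline{\mathcal P_k}.$$
Finally, $\theta/(1-\theta)=4/(k-5)$. □

**Remark 2.** No such bound holds for $k$ linear factors, as used in RLT. Let $x$ be centered Gaussian with covariance $k^{-2}I$, and let $\|d_i\|\le1$. Expansion over pairings gives
$$\mathbb E\prod_{i=1}^k(1+d_i^\top x)\ge1-\sum_{j\ge1}\frac1{2^jj!}>0.$$
Hence $\gamma-\|x\|^2$ is a nonnegative combination of such products only if $\gamma\ge n/k^2$.

## 7. Limits of products of convex functions

We now show that a product of few nonnegative convex functions cannot be large inside a ball and small on its boundary. Our inequalities are linear in the product, so they extend to sums and uniform limits.

### 7.1. At most $n$ factors

The superlevel sets involved are complements of unions of convex sets, whose combinatorial structure is studied by Keller and Perles (2025). We need a volume estimate, which we obtain by a reflection of the kind used by Macbeath (1952).

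**Lemma 3.** *If $2\le k\le n$, every $F\in\overline{\mathcal P_k}$ on $\mathcal B$ satisfies*
$$\int_{\mathcal B/2}F\le2^{3k+n+1}\int_{\partial\mathcal B}F.\tag{10}$$

*Proof.* Let $F=c_1\cdots c_k$. For a vector $\delta$ of $k$ integer powers of two, define
$$A_\delta=\{x\in\mathcal B/2:\delta_i\le c_i(x)<2\delta_i\ \forall i\},\qquad E_\delta=\{x\in\partial\mathcal B:c_i(x)\ge\delta_i/2\ \forall i\}.$$
If $A_\delta$ is nonempty, choose $a\in A_\delta$ and linear minorants $T_i$ of $c_i$ that are exact at $a$. The set $A'=\frac32a-\frac12A_\delta$ lies in $\mathcal B$, and $T_i\ge\frac32\delta_i-\delta_i=\delta_i/2$ on it.

Since $k\le n$, there is a nonzero direction along which no $T_i$ decreases: take one orthogonal to the first $k-1$ gradients and choose its sign. In this direction, every point of $A'$ reaches $\partial\mathcal B$ at a point of $E_\delta$. Chords have length at most two, and orthogonal projection does not increase area. Therefore $2^{-n}|A_\delta|=|A'|\le2|E_\delta|$.

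It follows that
$$\int_{\mathcal B/2}F\le2^k\sum_\delta|A_\delta|\prod_i\delta_i\le2^{k+n+1}\int_{\partial\mathcal B}\prod_i\sum_{\delta_i\le2c_i(x)}\delta_i.$$
Each inner sum is at most $4c_i(x)$. □

**Theorem 7.** *Let $2\le k\le n$. For every $\mathcal X$ satisfying Assumption 1, there is a quartic polynomial $f$ with $\beta_{\mathcal P_k}(f)<f^*$. Hence, for $k\ge2$, we have $G_{\mathcal P_k}(n)=0$ if and only if $k\ge n+1$.*

*Proof.* Choose coordinates with $2\mathcal B\subseteq\mathcal X$, and put $f=(1-\|x\|^2)^2$. Then $f^*=0$, and $f-\gamma$ violates (10) for all $\gamma$ sufficiently close to zero. Rescaling puts the instance in the form of Definition 1 when $\mathcal X$ is a polytope. The converse is Theorem 5. □

**Remark 3.** The SCC gap of this quartic stays positive if every valid quadratic inequality in $x$ is linearized and added to (3). Indeed, let $q$ be a quadratic that is nonnegative on $2\mathcal B$. Its mean on the sphere of radius $r$ is $a+br^2$, with $a\ge0$ and $a+4b\ge0$. For $r\le1$, this is at most $\frac43(a+b)$, so $q$ satisfies (10). The proof of Theorem 1 then applies with these quadratics added to $\mathcal P_2$.

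### 7.2. Slicing, and the case of two factors

For better constants we use the following observation. Fix bounded Borel functions $g$ and $W\ge0$. Call a ball $D$ of any positive dimension *good* if
$$\int_Dg\le2\int_{\partial D}W,$$
and call a point good if $g\le0$ there.

**Lemma 4.** *If all slices of $D$ by a family of parallel hyperplanes through its relative interior are good, then $D$ is good.*

*Proof.* This is immediate in dimension one. Otherwise, integrate the inequalities over the signed distance $t$ that parametrizes the slices $D_t$. Fubini's theorem handles the left side. The coarea formula gives $\int dt\int_{\partial D_t}W\le\int_{\partial D}W$, since $t$ is $1$-Lipschitz on the sphere. □

**Lemma 5.** *For $n\ge2$, every $F\in\overline{\mathcal P_2}$ on $\mathcal B$ satisfies $(n-1)\int_{\mathcal B}F\le2\int_{\partial\mathcal B}F$.*

*Proof.* Let $F=c_1c_2$ and $s_1,s_2>0$. Put $C_i=\{x\in\mathcal B:c_i(x)\le s_i\}$ and $\Omega=\mathcal B\setminus(C_1\cup C_2)$.

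Consider a $d$-dimensional ball $D\subseteq\mathcal B$ with a point $p$ that lies in each nonempty set $C_i\cap D$. A ray from $p$ through a point of $\Omega\cap D$ leaves $D$ at a point of $\Omega$, by convexity. Thus $\Omega\cap D$ is covered by the segments from $p$ to $\Omega\cap\partial D$. The cone volume formula, with outer unit normal $\nu$, gives
$$d\,|\Omega\cap D|\le\int_{\Omega\cap\partial D}(x-p)^\top\nu\le2\,|\Omega\cap\partial D|.$$

This applies to $\mathcal B$ unless $C_1$ and $C_2$ are nonempty and disjoint. In that case it applies to every slice parallel to a strictly separating hyperplane, since each slice misses one of the sets. Using Lemma 4, we obtain $(n-1)|\Omega|\le2|\Omega\cap\partial\mathcal B|$ in both cases. Integrate over $s_1$ and $s_2$. □

**Example 1.** For $n=2$ and $F=(1-\|x\|^2)^2-\gamma$, Lemma 5 reads $\pi(1/3-\gamma)\le-4\pi\gamma$. Hence $\gamma\le-1/9$, as claimed in Section 4.

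### 7.3. Many factors

For general $k$, we slice adaptively and lose only $O(k)$ dimensions on average. The slices are chosen by a search that resembles the dyadic search for large entries in data streams (Cormode and Muthukrishnan, 2005).

**Lemma 6.** *Let $t\in\mathbb R^k$ be unknown, with $k\ge1$ and $\sum_it_i\ge7k$. By adaptively querying sums of entries, one can determine a nonempty set $J$ and the entries $t_i$ for $i\in J$, all at least one. The number of queries is at most $2k$ and at most $10\sum_{i\in J}t_i^{1/3}$.*

*Proof.* Pad $t$ with zeros to length $2^h<2k$, and consider its dyadic blocks. Put $b_0=1$ and $b_j=2b_{j-1}+2^{j/2}$, so that $b_j<3.5\cdot2^j$. The *excess* $e(H)$ of a block $H$ of size $2^j$ is its sum minus $b_j$.

The whole vector has nonnegative excess. Query its sum and visit it. At each visited block of size greater than one, query one half, which determines both halves. Then visit each half with nonnegative excess. Let $J$ be the set of visited singletons, whose entries are at least $b_0=1$. At most $2^h$ queries are made.

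For $j\ge1$, the excesses of the halves of $H$ sum to $e(H)+2^{j/2}$. Discarding a negative excess only increases this sum. By induction, every visited block of size $2^j\ge2$ satisfies
$$\sum_{i\in J\cap H}t_i\ge e(H)+2^{j/2}\ge2^{j/2}.$$
Thus $J\ne\emptyset$, and $\sum_{i\in J\cap H}t_i^{1/3}\ge2^{j/6}$ by subadditivity.

Put $\Sigma=\sum_{i\in J}t_i^{1/3}\ge1$. At most $2^{-j/6}\Sigma$ blocks of size $2^j$ are visited. The number of queries is therefore at most $1+\Sigma\sum_{j\ge1}2^{-j/6}\le10\Sigma$. □

**Theorem 8.** *Every $F\in\overline{\mathcal P_k}$ on $\mathcal B$ satisfies*
$$(n-41k)\int_{\mathcal B}F\le2\int_{\partial\mathcal B}F.\tag{11}$$

*Proof.* Let $D$ be a ball of dimension $d\ge1$ and radius at most one. Let $y_1,\dots,y_k$ be smooth positive convex functions on $D$, where now $k\ge0$. Define
$$W=\prod_i\min\{y_i,1\}^4,\qquad\Psi=\sum_i\big(14+2y_i^{-2}+10y_i^{2/3}\big).$$
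We first prove, by induction on $k$, that
$$\int_D(d-\Psi)W\le2\int_{\partial D}W.\tag{12}$$
Let $p$ minimize $\sum_iy_i^2$ on $D$.

*Step 1: The case $\sum_iy_i(p)^2\le7k$.* This includes $k=0$. Convexity gives $(x-p)^\top\nabla y_i(x)\ge-y_i(p)$. The function $W$ is Lipschitz, and almost everywhere
$$\frac{(x-p)^\top\nabla W}{W}\ge-4\sum_i\frac{y_i(p)}{y_i(x)}\ge-2\sum_i\big(y_i(p)^2+y_i(x)^{-2}\big)\ge-\Psi.$$
The divergence theorem for the field $W(x)(x-p)$ gives (12), since $\|x-p\|\le2$.

*Step 2: The case $\sum_iy_i(p)^2>7k$.* Let $T_i$ be the tangent of the convex function $y_i^2$ at $p$. Then $T_i\le y_i^2$, and optimality of $p$ gives $\sum_iT_i>7k$ on $D$.

Run the search of Lemma 6 on the vector $(T_i(x))_i$. Each query is a linear function of $x$. It is either constant on the current ball, or it cuts that ball into parallel slices of one dimension less. The search has bounded depth. By repeated use of Lemma 4, with $g=(d-\Psi)W$, it suffices to show that every final slice $D'$ is good.

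On $D'$, the search has produced a nonempty set $J$ with $y_i^2\ge T_i=t_i\ge1$ for $i\in J$. These factors of $W$ equal one on $D'$. The dimension $d'$ of the slice satisfies
$$d-d'\le10\sum_{i\in J}t_i^{1/3}\le10\sum_{i\in J}y_i^{2/3}\quad\text{on }D'.$$
Hence $d-\Psi\le d'-\Psi'$, where $\Psi'$ is the sum over $i\notin J$. If $d'=0$, then $g\le0$. Otherwise, apply the induction hypothesis to the remaining functions on $D'$. This proves (12).

*Step 3: Averaging over scales.* It suffices to prove (11) for $F=c_1\cdots c_k$. By smoothing as in Lemma 1 and adding small constants, we may assume that the $c_i$ are smooth and positive. Apply (12) on $\mathcal B$ with $y_i=c_i/s_i$, and integrate over $s\in(0,\infty)^k$.

The substitution $\xi_i=s_i/c_i(x)$ gives $\int W\,ds=(4/3)^kF(x)$. After normalization, the $\xi_i$ are independent with density $\frac34\min\{1,\xi^{-4}\}$. This density has $\mathbb E\xi^2=1$ and $\mathbb E\xi^{-2/3}=27/11$. Therefore
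$$\int\Psi W\,ds=k\Big(14+2+\frac{270}{11}\Big)(4/3)^kF(x)\le41k\,(4/3)^kF(x).$$
Dividing by $(4/3)^k$ gives (11). □

We can now complete Table 1.

**Theorem 9.** *We have $G_{\mathcal P_2}(n)\ge1/6$ for $n\ge2$, and $G_{\mathcal P_k}(n)\ge1/(124k)$ for $k\ge2$ and $n\ge123k$. In particular, $\sup_nG_{\mathcal P_k}(n)=\Theta(1/k)$.*

*Proof.* Suppose that $F=\Delta+1-\|x\|^2\in\overline{\mathcal P_k}$ on $\mathcal B$. Its mean is $\Delta$ on the sphere and $\Delta+2/(n+2)$ on the ball. Moreover, $|\partial\mathcal B|=n|\mathcal B|$.

For $k=n=2$, Lemma 5 gives $\Delta+1/2\le4\Delta$, so $\Delta\ge1/6$. For $n=123k$, Theorem 8 gives $\Delta+2/(n+2)\le3\Delta$, so
$$\Delta\ge\frac1{123k+2}\ge\frac1{124k}.$$
Lemma 2(a) transfers these bounds to polytopes and to larger dimensions. Theorems 4 and 6 give the matching order. □

## 8. Discussion and conclusion

The strength of RPT depends heavily on the factors allowed in the representation. In our normalization, the worst-case root gap is about $n$ for ridge-convex factors and quadratic objectives. It is about $\sqrt{n\ln n}$ for general SLC representations, and it is bounded for SCC representations. From dimension two onward, however, there are quartic objectives for which no SCC representation closes the gap. Certificates with $k$ convex factors have optimal dimension-independent error $\Theta(1/k)$, and they give the exact value for all $C^2$ objectives precisely when $k\ge n+1$.

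The upper bounds are existence results. Theorems 3 and 4 use a known enclosing ball. A solver with that information could instead add the cut $\operatorname{Tr}X\le1$, which (3) does not generate, and obtain a gap of at most one. Theorems 5 and 6 use the optimal value itself.

The lower bounds apply to every procedure that searches for representations of the form (2) and relaxes them by (3). They do not cover other liftings, such as the biconjugate reformulation, or upper bounds on the epigraphical variables. The polytopes in Theorem 3 approximate a ball and have many facets. It remains open how much general SLC representations gain on boxes and simplices. We also do not know whether the coefficient $n-41k$ in (11) can be replaced by $n-k+1$, as it can for $k=2$.

## References

A.A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Mathematical Programming*, 169:69–94, 2018.

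R.F.V. Anderson. The Weyl functional calculus. *Journal of Functional Analysis*, 4:240–267, 1969.

D. Bertsimas, D. de Moor, D. den Hertog, T. Koukouvinos, and J. Zhen. A novel algorithm for a broad class of nonconvex optimization problems. Preprint.

D. Bertsimas, D. den Hertog, and T. Koukouvinos. A novel exact approach to polynomial optimization. arXiv:2507.02120, 2025.

A. Billionnet, S. Elloumi, and M.-C. Plateau. Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: The QCR method. *Discrete Applied Mathematics*, 157:1185–1197, 2009.

I.M. Bomze and M. Locatelli. Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches. *Computational Optimization and Applications*, 28:227–245, 2004.

G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55:58–75, 2005.

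L.C. Evans. *Partial Differential Equations*. American Mathematical Society, second edition, 2010.

D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics*, 132:35–62, 1988.

C. Keller and M.A. Perles. Complements of finite unions of convex sets. arXiv:2508.19413, 2025.

K. Kurdyka and S. Spodzieja. Convexifying positive polynomials and sums of squares approximation. *SIAM Journal on Optimization*, 25:2512–2536, 2015.

J.B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

A.M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293, 1952.

A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

H. Sherali and W. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1999.
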